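# A turning point of the firing frequency can remove the synchronization threshold of a diverse neuron population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite, globally coupled populations of smooth units that differ in one parameter with a bounded density. Each unit stays near an exponentially stable equilibrium or cycle. If the flattest critical point of the firing frequency has order $k\ge2$, we prove that the long-time root mean square response to any signal of size $A$ is $O(A^{1/k})$, and that any self-sustained oscillation at weak coupling $K$ is $O(K^{1/(k-1)})$. At a non-resonant turning point both exponents are attained, the second under an explicit condition on the harmonics of the interaction. Under that condition the asynchronous state is linearly unstable, and a periodic collective rhythm exists, for every small $K>0$. The FitzHugh–Nagumo neuron of Pérez, Mirasso, Toral and Gunton has a turning point. With Gaussian diversity of any width and a generic smooth chemical synapse, we obtain rhythms at all small couplings. If its frequency has further critical points, which we do not exclude, the construction may place an arbitrarily small fraction of the neurons near unstable equilibria. We do not prove that the rhythms are stable.

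## I. Introduction

Populations of neurons, pacemaker cells or fireflies can produce a common rhythm although their members keep different time. The standard explanation, due to Winfree [1] and Kuramoto [2], is a competition: diversity spreads the phases, coupling gathers them, and a rhythm appears only above a positive coupling threshold. For the Kuramoto model with a regular frequency density this is now a theorem [3–5].

Among neurons the distributed quantity is a physiological parameter, and the firing frequency is a function of it. Following the discovery of diversity-induced resonance [6], Pérez, Mirasso, Toral and Gunton [7] gave FitzHugh–Nagumo (FHN) neurons a Gaussian excitability $a$. They found numerically that the response to a weak signal peaks at an intermediate diversity, is strongest near the intrinsic firing frequency, and depends on the type of synapse. They also noted that this frequency varies little with $a$. Their theory, like later ones [8], is a moment closure.

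Our starting point is that a symmetry of the FHN equations forces the frequency to have a turning point. A Gaussian density of excitabilities then gives an unbounded density of frequencies, whatever its width, as at a van Hove singularity [9]. Kuramoto's threshold is inversely proportional to the peak frequency density, so one may suspect that it vanishes. His formula does not settle this, because the singularity is one-sided, the interaction has a phase lag and many harmonics, and neurons are not phase oscillators.

For general units there is a formal linear theory [10]. For the Sakaguchi–Kuramoto model [11] with a uniform density, Pikovsky [12] found that the threshold tends to zero as the lag tends to $\pm\pi/2$. We know of no nonlinear theory at a turning point. Nor do we know of a response bound for general units that covers all signals and all phase configurations. The global estimate in [3] uses sinusoidal coupling.

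Here we supply both, for weak inputs and neurons near stable attractors. We find that the threshold vanishes for a whole quadrant of phase lags when one harmonic of the interaction dominates its multiples (and is small, if the turning point is degenerate). Section II presents the model and Section III the results. Section IV bounds the global response, Section V analyses the turning point, and Section VI treats the FHN neuron. Section VII concludes.

## II. The model

### A. Dynamical equations

A neuron with parameter $a\in\mathbb R$ has a finite-dimensional state $u$ and receives a vector input $h(t)$. The global output is $X$:

$$\dot u=F(u,a)+G(u,a)h(t),\qquad X(t)=\int S(u,a)\,d\mathcal P_t. \tag{1}$$

The functions $F,G,S$ are smooth, and $\mathcal P_t$ is the joint law of $(u,a)$, transported by the flow. The parameter has a bounded density $\rho$. The input is either prescribed, or generated by the population with a delay $\tau\ge0$:

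$$h(t)=KX(t-\tau). \tag{2}$$

We assume throughout:

**(H)** The support of $\rho$ is covered by finitely many compact intervals with disjoint interiors. Near each interval, the equation with $h=0$ has a smooth family of exponentially stable equilibria (*resting* neurons) or cycles (*spiking* neurons). On the spiking intervals, every critical point of the angular frequency $\omega(a)$ has finite order.

A critical point $a_i$ has order $k_i$ if $\omega(a)-\omega(a_i)$ vanishes there to order exactly $k_i$. It is a *turning point* if $k_i$ is even. We write $k$ for the largest order, and $k=1$ if there is no critical point.

Fix small neighbourhoods of the attractors that are forward invariant when $|h|\le A_0$. A solution is *admissible* if its neurons lie in these neighbourhoods. Nothing is assumed about their phases.

For a small constant input $\bar h$ the attractors persist. Each cycle has a frequency $\omega(a,\bar h)$ and a smooth asymptotic phase $\theta$ with $\dot\theta=\omega$ [13]. On the cycle we define the phase response $Z(\theta)=G^{\mathsf T}\nabla\theta$ and the waveform $V(\theta)=S$. Their Fourier coefficients are $Z_n$ and $V_n$.

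Let $\bar X(\bar h)$ be the output when all neurons are on their attractors with uniformly distributed phases. For small $K$, the equation $\bar h=K\bar X(\bar h)$ has a unique small solution by contraction. This defines the *asynchronous state*.

### B. Coupling scenarios for FitzHugh–Nagumo neurons

The neuron of [7] is

$$\epsilon\dot x=x(1-x)(x-b)-y+d+I^{syn},\qquad \dot y=x-cy+a, \tag{3}$$

with $\epsilon=0.01$, $b=0.5$, $c=4.6$ and $d=0.1$. We keep these values.

For electrical coupling, $I^{syn}$ is $K$ times the difference between the mean voltage and $x$. This fits (1)–(2) with $S=(x,1)$. For chemical coupling we replace the spike-triggered synapse of [7] by a smooth one:

$$I^{syn}=h(t)(E-x),\qquad \dot r=-\beta r+\Phi(x),\qquad S=r. \tag{4}$$

Here $\beta>0$ and $E$ is the mean reversal potential. The activation function $\Phi$ belongs to the Fréchet space $C_b^\infty(\mathbb R)$ of bounded smooth functions with bounded derivatives.

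## III. Results

We write $\|f\|_T^2=T^{-1}\int_0^T|f|^2dt$. Constants $C$ may depend on the neuron family and on $\rho$.

### A. Response to weak signals

**Theorem 1.** *Assume (H). Let $\bar h$ be constant and $h$ measurable, with $|\bar h|,|h(t)|\le A\le A_0$. Suppose that $\|h-\bar h\|_T\le\delta\le1/2$ and $T\ge\delta^{-2}$. Then every admissible solution satisfies*

$$\|X-\bar X(\bar h)\|_T\le\begin{cases}C\delta\log^2(1/\delta),&k=1,\\ C\left(\delta^{1/k}+A^{1/(k-1)}\right),&k\ge2.\end{cases}$$

For lower bounds we also assume:

**(T)** There is a turning point $a_*$ of order $k$ in the interior of a spiking interval. The density is continuous there, with $\rho_*=\rho(a_*)>0$. Any other critical point of order $k$ has a frequency incommensurate with $\omega_*=\omega(a_*)$.

Write $\omega(a)-\omega_*\sim\pm\gamma(a-a_*)^k$ with $\gamma>0$. In the statements below, $Z_n$ and $V_n$ are evaluated at $a_*$ and $\bar h=0$.

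**Theorem 2.** *Assume (H) and (T). Prescribe $h=Ah_1\sin(n\omega_*t+\psi_0)$, where $n\ge1$ and $e^{i\psi_0}h_1\cdot Z_{-n}>0$. Start all neurons on their attractors, the spiking ones at $\theta=0$. Then the spectral amplification factor $\eta=4A^{-2}|\langle e^{-in\omega_*t}X\rangle|^2$ satisfies*

$$\lim_{A\to0}A^{2-2/k}\eta=C_k\,\rho_*^2\,|V_n|^2\left(|h_1\cdot Z_{-n}|/\gamma\right)^{2/k}.$$

*Here $C_k>0$ depends only on $k$, and $\langle\cdot\rangle$ is any limit point of the time averages.*

For a Gaussian of mean $\bar a\ne a_*$ and width $\sigma$, the factor $\rho_*^2$ is largest exactly at $\sigma=|\bar a-a_*|$. This is an explicit diversity-induced resonance for the driven population.

### B. Self-sustained rhythms

**Corollary 3.** *Assume (H). For small $K$, let $\bar X$ be the asynchronous output and let $R=\limsup_{T\to\infty}\|X-\bar X\|_T$. Every admissible solution of (1)–(2) satisfies*

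$$R\le e^{-1/(C\sqrt K)}\quad(k=1),\qquad R\le CK^{1/(k-1)}\quad(k\ge2).$$

The harmonics of the interaction at the turning point are

$$\Lambda_n=2i\,Z_{-n}\cdot V_n\,e^{-in\omega_*\tau}.$$

For example, the phase coupling $\sin(\theta'-\theta+\alpha)$ has $\Lambda_1=e^{i\alpha}$ and no higher harmonics.

**Theorem 4.** *Assume (H) and (T). For each $\vartheta\in(0,\pi/4)$ there is $\varepsilon_0>0$, independent of $n$ and $\tau$, with the following property. Suppose that $\Lambda_n\ne0$ and*

$$\vartheta\le\mp\arg\Lambda_n\le\frac\pi2-\vartheta,\qquad \sum_{j\ge2}|\Lambda_{jn}|\le\varepsilon_0|\Lambda_n|, \tag{5}$$

*with the upper sign at a minimum of $\omega$. If $k>2$, suppose also that $|\Lambda_n|\le\varepsilon_0$. Then, for every sufficiently small $K>0$:*

*(a) The asynchronous state has an unstable linear mode, with growth rate of order $K^{k/(k-1)}$.*

*(b) Equations (1)–(2) have an admissible periodic solution, whose frequency tends to $n\omega_*$ as $K\to0$. The first Fourier coefficient of $X$ has exact order $K^{1/(k-1)}$. For $k=2$, its modulus lies between two absolute positive multiples of $K\rho_*^2|V_n||\Lambda_n|/\gamma$.*

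The phase condition says that the interaction attracts the neurons and pushes their common frequency outwards: down at a minimum, up at a maximum.

**Corollary 5.** *Assume (H) and (T), and that $Z_{-n}\cdot V_n\ne0$ for infinitely many $n$. Then, for almost every delay $\tau$, Theorem 4 applies to infinitely many $n$.*

### C. FitzHugh–Nagumo neurons

**Theorem 6.** *Consider (3) with Gaussian diversity.*

*(a) For both couplings, (H) holds with two unbounded resting intervals and one spiking interval. The centre $a_*=-0.04$ of the latter is a turning point, of some finite order $k_*$. Theorem 1 and Corollary 3 apply.*

*(b) For the synapse (4), fix any $\tau\ge0$ and any $E$, apart from at most one value. There is a dense $G_\delta$ set of activation functions $\Phi$ with the following property. For every mean, every $\sigma>0$ and every sufficiently small $K>0$, equations (1)–(2) have a periodic solution in which the first Fourier coefficient of $X$ has exact order $K^{1/(k_*-1)}$.*

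*If (T) holds, in particular if $a_*$ is the only critical point, the solution in (b) is admissible and the asynchronous state is linearly unstable. Otherwise, the neurons in an arbitrarily small prescribed neighbourhood of the other critical points are placed near equilibria that may be unstable.*

## IV. Bounds on the global response

Put $\xi=h-\bar h$. In this section $\omega,\theta,Z,V$ refer to the constant input $\bar h$. By exponential stability there is $\kappa>0$ such that every neuron lies within $CD(t)$ of its attractor, where

$$D(t)=|\xi(t)|+e^{-\kappa t}+\int_0^te^{-\kappa(t-t')}|\xi(t')|\,dt'.$$

We have $D\le C$ and $\|D\|_T\le C\delta$. Resting neurons therefore contribute $O(\delta)$ to $\|X-\bar X\|_T$. Spiking neurons obey

$$\dot\theta=\omega+\xi\cdot Z(\theta)+O(D^2),\qquad S=V(\theta)+O(D). \tag{6}$$

The next lemma uses the dyadic device of Rademacher and Menshov. Christ and Kiselev [14] used a related decomposition for differential equations with a spectral parameter.

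**Lemma 1.** *Let $I$ be an interval of length $s$, and let $\delta\le W\le1$. Suppose that on the concentric interval of length $2s$, for every constant $|\xi_0|\le2A$, the function $\Psi(a)=\omega+\xi_0\cdot Z_0$ satisfies*

$$|\Psi'|\ge C^{-1}W/s,\qquad |\Psi^{(j)}|\le CW/s^j\quad(j=2,3).$$

*Then the contribution $X_I$ of the spiking neurons in $I$ to $X-\bar X$ satisfies*

$$\|X_I\|_T\le Cs\,(\delta/W)\log^2(2W/\delta).$$

*Proof.* Integrals $d\mathcal P$ run over these neurons, whose mass is at most $Cs$. Set $\Theta_a(t)=\omega t+Z_0\cdot\int_0^t\xi$.

*Step 1: orthogonality.* Let $\chi\ge1_I$ be a smooth cutoff at scale $s$. Two integrations by parts give, for $n\ne0$,

$$\Big|\int\chi(a)e^{in(\Theta_a(t)-\Theta_a(t'))}da\Big|\le Cs\,(1+W|t-t'|)^{-2}.$$

By Schur's test, on any time interval $J$ of length $2^j$,

$$\int\Big|\int_Jf(t)e^{in\Theta_a(t)}dt\Big|^2d\mathcal P\le M_j\int_J|f|^2,\qquad M_j=Cs\min(2^j,W^{-1}). \tag{7}$$

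The dual inequality, for any function $f$ of the neuron, is

$$\Big\|\int fe^{in\Theta_a(t)}d\mathcal P\Big\|_{L^2(J)}^2\le M_j\int|f|^2d\mathcal P. \tag{8}$$

*Step 2: phase increments.* Fix a window $J_0$ of length $2^l$, and consider its dyadic subintervals of length at least one. Write

$$\mathcal E(J)=\int_JD^2,\qquad \mathcal E=\mathcal E(J_0),\qquad B=\sum_{j=0}^lM_j^{1/2}.$$

The phase $\phi=\theta-\Theta_a$ obeys

$$\dot\phi=\sum_{n\ne0}\xi\cdot Z_n\,e^{in\Theta_a}e^{in\phi}+O(D^2). \tag{9}$$

Let $\Delta(J)$ be the minimum of $1$ and the absolute increment of $\phi$ over $J$. Let $J^-$ and $J^+$ be the left and right halves of $J$, and $t_J$ its left endpoint. For $t\in J$, telescoping gives

$$e^{in\phi(t)}=e^{in\phi(t_J)}+\sum_{J_1\subseteq J,\ |J_1|\ge2}1_{J_1^+}(t)\,f_{n,J_1}+O\Big(|n|\int_{J(t)}D\Big). \tag{10}$$

Here $J(t)$ is the unit interval containing $t$. The coefficient $f_{n,J_1}$ is the increment of $e^{in\phi}$ over $J_1^-$, so $|f_{n,J_1}|\le2|n|\Delta(J_1^-)$.

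Put $Y(J)=\sum_{n\ne0}n^{-2}|\int_J\xi e^{in\Theta_a}dt|$. By (7), $\int Y(J)^2d\mathcal P\le CM_j\mathcal E(J)$. Insert (10) into (9), integrate over $J$, and use $\min(1,x+y)^2\le2x^2+2y$ for $x,y\ge0$. Since $Z_n$ decays rapidly,

$$\Delta(J)^2\le CY(J)^2+C\sum_{J_1\subseteq J}\Delta(J_1^-)Y(J_1^+)+C\mathcal E(J).$$

Let $d_j^2=\sum_{|J|=2^j}\int\Delta(J)^2d\mathcal P$. The Cauchy–Schwarz inequality yields

$$d_j^2\le CM_j\mathcal E+C\sum_{i<j}d_i(M_i\mathcal E)^{1/2}.$$

Taking the maximum over $j$ gives $\max_jd_j\le CB\mathcal E^{1/2}$.

*Step 3: the output.* Insert (10), with $J=J_0$, into $V(\theta)-V_0=\sum_{n\ne0}V_ne^{in\Theta_a}e^{in\phi}$. Apply (8) on $J_0$ and on each $J_1^+$. Intervals of equal length are disjoint, so

$$\|X_I\|_{L^2(J_0)}\le C(sM_l)^{1/2}+C\sum_jM_j^{1/2}d_j+Cs\mathcal E^{1/2}\le CsW^{-1/2}+CB^2\mathcal E^{1/2}.$$

Choose $2^l\in(W/2\delta^2,\,W/\delta^2]$. Then $2^l\le T$ and $B^2\le C(s/W)\log^2(2W/\delta)$. Cover $[0,T]$ by such windows, with each point in at most two of them, and add the squares. ∎

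*Proof of Theorem 1.* The function $\Psi$ differs from $\omega(a,0)$ by $O(A)$ in $C^3$. Away from the critical points, Lemma 1 applies on finitely many intervals with fixed $W$ and gives $C\delta\log^2(1/\delta)$. This bound is trivial if $\delta>W$.

Near a critical point $a_i$, the lemma applies to each half of the shell $s\le|a-a_i|\le2s$ with $W=s^{k_i}$, provided that

$$s^{k_i}\ge\delta,\qquad s^{k_i-1}\ge C_0A \tag{11}$$

for a suitable constant $C_0$. Sum over dyadic shells. For any $s$ satisfying (11), the nearby neurons with $|a-a_i|\ge s$ contribute at most

$$C\delta s^{1-k_i}\log^2(2s^{k_i}/\delta). \tag{12}$$

This is at most $Cs$, and so is the mass of the neurons with $|a-a_i|<s$. Take the smallest $s$ allowed by (11). ∎

*Proof of Corollary 3.* Apply Theorem 1 with $A=CK$ and any $\delta>KR$, and let $\delta\downarrow KR$. For $k=1$, either $R=0$ or $1\le CK\log^2(1/KR)$. For $k\ge2$, we get $R\le C(KR)^{1/k}+CK^{1/(k-1)}$. Both bounds follow. ∎

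## V. Expansion at a turning point

We treat a minimum of $\omega$. At a maximum, the sign of the detuning is reversed and the functions $\mathcal F$ and $H_k$ below are conjugated. This gives the other sign in (5).

### A. The limiting response

The equation $\dot\varphi=z-\sin\varphi$ has a unique invariant probability measure when $|z|\ge1$. When $|z|<1$ we select its stable equilibrium. The mean of $e^{i\varphi}$ is then the classical function [11]

$$\mathcal F(z)=i\big(z-\sqrt{z^2-1}\big).$$

We take boundary values from the upper half-plane, where $\mathcal F$ is holomorphic and $|\mathcal F|\le\min(1,|z|^{-1})$. For even $k$ define

$$H_k(q)=\int_{\mathbb R}\mathcal F(y^k-q)\,dy.$$

This function is continuous. Since $\operatorname{Re}\mathcal F(z)=\sqrt{(1-z^2)_+}$, it has positive real part for $-1<q\le1$. Moreover $H_k(-1)\ne0$, and

$$\arg H_k(-1)=\frac\pi2,\qquad \arg H_k(1)=\frac\pi k-\frac\pi2\le0. \tag{13}$$

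The first identity holds because $\mathcal F\in i\mathbb R_+$ on $[1,\infty)$. For the second, substitute $t=y^k$ and rotate the ray of integration by $\pi$:

$$H_k(1)=\frac2ke^{i\pi/k}\int_0^\infty\mathcal F(-t-1)\,t^{1/k-1}dt.$$

The integrand lies in $-i\mathbb R_+$.

Now let $\ell\to0$ and $\delta=\ell^k$, and suppose that $\bar h/\ell^{k-1}$ converges. Locally uniformly in $s$,

$$\omega(a_*+\ell s,\bar h)-\omega(a_*,\bar h)=\delta\,(P(s)+o(1)),\qquad P(s)=\gamma s^k+\gamma_1s,$$

where $\gamma_1=0$ if $\bar h=0$. Fix $n$ and consider inputs

$$h(t)=\bar h+\delta w(\Omega t),\qquad \Omega=n\big(\omega(a_*,\bar h)+\delta p\big). \tag{14}$$

Here $p$ is bounded, and $w$ is $2\pi$-periodic with $\|w\|_\infty\le C_1/\ell$ and root mean square $\|w\|_2\le C_2$.

Start the neurons on their attractors for $\bar h$, the spiking ones at $\theta=0$. For a multiple $N\ge\delta^{-3}$ of $n$, define the folded output

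$$\widetilde X(\psi)=\frac1N\sum_{m=0}^{N-1}X\Big(\frac{\psi+2\pi m}{\Omega}\Big)-\bar X(\bar h),\qquad 0\le\psi<2\pi,$$

and extend it periodically.

**Lemma 2.** *Let $g$ range over a compact subset of $(0,\infty)$, and let $0\le\mu\le1/2$. Suppose that*

$$U(\varphi)=\sum_jZ_{-jn}\cdot w_j\,e^{-ij\varphi}\quad\text{satisfies}\quad|U(\varphi)+g\sin\varphi|\le\mu g.$$

*Put $z(s)=(P(s)-p)/g$. For each $j$, uniformly in $w,p,g,N$,*

$$\ell^{-1}\widetilde X_j=\rho_*V_{jn}m_j+o(1),$$

*where the numbers $m_j$ satisfy $m_0=0$ and*

$$|m_j|\le\int\min\Big(1,\frac2{|z|}\Big)ds,\qquad \Big|m_1-\int\mathcal F(z)\,ds\Big|\le\int\min\Big(\varpi(\mu),\frac3{|z|}\Big)ds.$$

*The function $\varpi$ is universal, and $\varpi(\mu)\to\varpi(0)=0$ as $\mu\to0$.*

*Proof.* Fix a large $L$. By Section IV, the resting neurons, the regular intervals and the critical points of lower order contribute $o(\ell)$. Near a critical point of order $k$, the neurons at distance more than $L\ell$ contribute $O(\ell L^{1-k}\log^2L)$, by (12).

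Within $L\ell$ of such a point $a_i\ne a_*$, we have $m\omega(a_i)\ne jn\omega_*$ for all $m\ne0$. The time average of $(V-V_0)e^{-ij\Omega t}$ is therefore $o(1)$, and these neurons also contribute $o(\ell)$.

It remains to treat $a=a_*+\ell s$ with $|s|\le L$. The integral of $|h-\bar h|$ over any unit interval is $O(\delta)$, so the neuron stays within $O(\delta)$ of its cycle. Put $\varphi=n\theta-\Omega t$, and sample it at times $2\pi nm/\Omega$. It varies by $O(\delta)$ between samples. Integrating the phase equation gives

$$\varphi_{m+1}-\varphi_m=\frac{2\pi n^2g\delta}{\Omega}\,(z(s)-\sin\varphi_m+e_m),\qquad |e_m|\le\mu+o(1),\qquad\varphi_0=0.$$

Over the same step, the mean of $Se^{-ij\Omega t}$ is $V_{jn}e^{ij\varphi_m}+o(1)$.

Let $\nu$ be a limit of the empirical measures of the $\varphi_m$, along a sequence with $\ell\to0$ and $z(s)\to z$. Since $N\delta\to\infty$, telescoping $f(\varphi_m)$ gives

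$$\Big|\int f'(\varphi)(z-\sin\varphi)\,d\nu\Big|\le\mu\int|f'|\,d\nu \tag{15}$$

for every smooth periodic $f$. In particular, $|\int e^{ij\varphi}d\nu|\le2/|z|$ for $j\ne0$. If $|z|<1-\mu$, the drift points inwards at $\pm\pi/2$, so $\nu$ is supported in $[-\pi/2,\pi/2]$.

Define $\varpi(\mu)$ as the supremum of $|\int e^{i\varphi}d\nu-\mathcal F(z)|$ over all pairs $(z,\nu)$ satisfying (15) and this support condition. The difference is at most $3/|z|$. For bounded $z$, any limit as $\mu\to0$ is an invariant measure of $z-\sin\varphi$ that avoids the unstable equilibrium when $|z|<1$. Its first moment is $\mathcal F(z)$. Hence $\varpi(\mu)\to0$.

Integrate over $|s|\le L$, let $\ell\to0$, and then let $L\to\infty$. ∎

*Proof of Theorem 2.* Take $\delta=A$, $\bar h=0$, $p=0$, $\mu=0$ and $g=|h_1\cdot Z_{-n}|$. Then $m_1=(g/\gamma)^{1/k}H_k(0)$. This gives the formula with $C_k=4|H_k(0)|^2$. ∎

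### B. Construction of the rhythm

*Proof of Theorem 4(b).* Set $\ell=K^{1/(k-1)}$, so that $K\ell=\delta$, and let $\bar h$ be the asynchronous input.

*Step 1: scales.* The polynomial $P$ has a unique critical point $s_0$, its minimum. There $P(s)-P(s_0)\sim\gamma'(s-s_0)^{k'}$, with $k'\in\{2,k\}$. Globally, $P(s)-P(s_0)\ge C^{-1}|s-s_0|^{k'}$. Define $g_0>0$ by

$$g_0=\rho_*|\Lambda_n|(g_0/\gamma')^{1/k'}. \tag{16}$$

Choose $Q$ so that $2Q^{-1+1/k'}<|H_{k'}|<\frac12Q^{1-1/k'}$ on $[-1,1]$. We let $g\in[g_0/Q,\,g_0Q]$ and $p=P(s_0)+gq$, with $|q|\le1$.

Under the substitution $s-s_0=(g/\gamma')^{1/k'}y$, the detuning $z$ tends to $y^{k'}-q$ as $g_0\to0$. For $k=2$ the two are equal. By dominated convergence, the numbers in Lemma 2 satisfy

$$\rho_*|\Lambda_n||m_j|\le Cg_0,\qquad \rho_*|\Lambda_n|m_1=g_0\big[(g/g_0)^{1/k'}H_{k'}(q)+\text{error}\big]. \tag{17}$$

The error is as small as we wish, uniformly in $g$ and $q$, if $\mu$ is small and, when $k>2$, $\varepsilon_0$ is small. We fix $\mu$ in terms of $Q$ and $\vartheta$, and then $\varepsilon_0$. Given $n$, we then choose $C_1$, $C_2$ and finally $K$.

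*Step 2: an invariant set.* Let $\mathcal K$ consist of the pairs $(w,q)$, with $w$ real and $|q|\le1$, such that

$$\|w\|_2\le C_2,\qquad \|w\|_\infty+\operatorname{TV}(w)\le C_1/\ell,$$

$$g:=2iZ_{-n}\cdot w_1\in[g_0/Q,\,g_0Q],\qquad \sum_{j\ne\pm1}|Z_{-jn}\cdot w_j|\le\mu g_0/Q.$$

Here TV is the total variation. For large $C_2$ and small $\ell$, the set $\mathcal K$ is nonempty, convex and compact in $L^2\times\mathbb R$. Lemma 2 applies to all its elements.

Let $w^+(\psi)=\ell^{-1}\widetilde X(\psi-\Omega\tau)$ be the signal returned by the population. Since $X$ and $\dot X$ are uniformly bounded, we can fix $C_1$ so that $\|w^+\|_\infty+\operatorname{TV}(w^+)\le C_1/2\ell$. Theorem 1 then gives

$$\|w^+\|_2\le C(1+C_2^{1/k})\le C_2/2$$

for large $C_2$. By Lemma 2, (17) and (5),

$$\sum_{j\ne\pm1}|Z_{-jn}\cdot w_j^+|\le C\varepsilon_0g_0+o(1)\le\mu g_0/Q.$$

The tail of this sum is uniformly small, by the bound on $\|w^+\|_2$ and the decay of $Z_n$.

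The first harmonic satisfies

$$g^+:=2iZ_{-n}\cdot w_1^+=g_0e^{i\arg\Lambda_n}\big[(g/g_0)^{1/k'}H_{k'}(q)+\text{error}\big].$$

Hence $|g^+|\in[g_0/Q,\,g_0Q]$, and $g^+$ avoids the negative real axis. By (5) and (13),

$$\arg g^+>0\ \text{ at }q=-1,\qquad \arg g^+<0\ \text{ at }q=1. \tag{18}$$

*Step 3: a fixed point.* Fix a complex vector $\zeta$ with $2iZ_{-n}\cdot\zeta=1$. Send $(w,q)$ to the pair formed by

$$w^++2\operatorname{Re}\big[(|g^+|-g^+)\zeta e^{i\psi}\big]$$

and the point of $[-1,1]$ nearest to $q+\arg g^+$. The correction to $w^+$ is bounded independently of $C_2$ and $\ell$. We therefore have a continuous map of $\mathcal K$ into itself, and Schauder's theorem gives a fixed point. By (18) it has $|q|<1$. Thus $\arg g^+=0$ and $w=w^+$.

*Step 4: exact periodicity.* Keep $K$ fixed and let $N\to\infty$. Along a subsequence, the fixed points converge in $\mathcal K$, and the laws $\mathcal P^N=N^{-1}\sum_{m<N}\mathcal P_{2\pi m/\Omega}$ converge weakly. The period map changes $\mathcal P^N$ by at most $2/N$ in total variation. The period maps converge uniformly, so the limiting law generates a periodic solution of (1).

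The function $\bar X+\widetilde X$ is the output generated by $\mathcal P^N$ during one period. In the limit, the identity $w=w^+$ therefore reads

$$h(t)=\bar h+K\big(X(t-\tau)-\bar X\big)=KX(t-\tau).$$

By (17), $|X_1|$ is comparable to $\ell|V_n|g_0/|\Lambda_n|$. For $k=2$, equation (16) gives $g_0=\rho_*^2|\Lambda_n|^2/\gamma$. ∎

### C. Instability and delays

*Proof of Theorem 4(a).* Linearize (6) about the asynchronous state for an input proportional to $e^{\lambda t}$, with $\operatorname{Re}\lambda>0$. Averaging over the phase gives the response matrix

$$\chi(\lambda)=\sum_{m\ne0}\int\frac{im\,V_m(a)Z_{-m}(a)^{\mathsf T}}{\lambda-im\omega(a,\bar h)}\,\rho\,da+O(1).$$

The holomorphic remainder comes from the exponentially stable directions. Growing modes are the roots of $\det(1-Ke^{-\lambda\tau}\chi(\lambda))$, as in [10].

Put $\lambda=in\omega(a_*,\bar h)+n\delta\lambda'$, with $\lambda'$ in a compact subset of the right half-plane. Only finitely many $m$ can resonate. Regular intervals contribute $O(\log(1/\delta))$ to $\chi$. A critical point of order $k_i<k$ contributes $O(\delta^{1/k_i-1})$, because the $k_i$-th derivative of $\omega$ stays away from zero near it. Both contributions are $o(1/K)$.

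By (T), only $a_*$ with $m=n$ remains. By dominated convergence, the determinant tends locally uniformly to

$$1-\frac{\rho_*\Lambda_n}2\int\frac{ds}{\lambda'-iP(s)}.$$

Put $\lambda'=iP(s_0)+g_0z$. As $g_0\to0$ this function tends to

$$1-C\,e^{i(\arg\Lambda_n+\pi/(2k'))}z^{1/k'-1},\qquad C>0,$$

and for $k=2$ the two are equal. By (5), $|\arg\Lambda_n+\pi/(2k')|<\frac\pi2(1-1/k')$. The last function therefore has a zero with $\operatorname{Re}z>0$. Hurwitz's theorem, applied to both limits, gives the required root. ∎

*Proof of Corollary 5.* The numbers $|\Lambda_n|$ decay rapidly and do not depend on $\tau$. Let $n_q$ maximize $n^q|\Lambda_n|$. Then $n_q\to\infty$ as $q\to\infty$, and

$$|\Lambda_{jn_q}|\le j^{-q}|\Lambda_{n_q}|. \tag{19}$$

For large $q$, only the phase condition remains to be checked. Take $\vartheta=\pi/6$. As a function of $\tau$, the indicator of that condition has period $2\pi/(n_q\omega_*)$ and mean $1/12$, so it converges weakly to $1/12$. Any set on which these indicators vanish for all $q\ge q_0$ must then have measure zero. ∎

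## VI. The FitzHugh–Nagumo cycle

We now prove Theorem 6. Symbols introduced in this section are local to it. Put $v=x-\frac12$, replace $y$ by $y-d$, and let $a_*=cd-\frac12$. The isolated neuron obeys

$$\epsilon\dot v=\tfrac14v-v^3-y,\qquad \dot y=v-cy+a-a_*. \tag{20}$$

The function $\epsilon v^2+y^2$ decreases outside a ball, locally uniformly in $a$. Eliminating $y$ gives

$$\epsilon\ddot v+3(v^2-v_H^2)\dot v+cv^3-(c/4-1)v+a-a_*=0,\qquad v_H^2=0.068. \tag{21}$$

With $v=v_Hz$ and the new time $3v_H^2t/\epsilon$, this becomes

$$z'=w,\quad w'=-fw-\nu g,\qquad f=z^2-1,\quad g=z^3-\kappa z+\alpha.$$

The constants are $\nu=23/306$, $\kappa=375/782$ and $\alpha=(a-a_*)/(cv_H^3)$. Let $f_1$ and $g_1$ be the primitives of $f$ and $g$ that vanish at zero.

### A. Stable attractors for every excitability

For $|\alpha|>1-\kappa$ there is an equilibrium with $|z|>1$, and it is exponentially stable. For $|\alpha|\le1-\kappa$ all equilibria have $|z|\le1$.

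We use the Dulac–Cherkas method [15]. Suppose that $L'+sfL=M(z)\ge0$ along solutions, where $s>0$ and $M$ has finitely many zeros. Integrate $(e^{s\int f}L)'$ around a cycle, starting from any of its points. This shows that either $L>0$ on the whole cycle and the cycle is exponentially stable, or $L<0$ on it and it is unstable.

**Lemma 3.** *At $\alpha=0$ there is exactly one cycle. It continues to an analytic family of exponentially stable cycles on a neighbourhood of $|\alpha|\le1-\kappa$.*

*Proof.* For $\alpha=0$, take $L_0=w^2/2+\nu(g_1(z)-g_1(1))$. Since $\kappa<1/2$,

$$L_0'+2fL_0=\tfrac\nu2(z^2-1)^2(z^2+1-2\kappa)\ge0.$$

The set $\{L_0<0\}$ is a disc that contains all equilibria. It lies in $|z|<1$, where the divergence is positive, so it contains no cycle. Its complement is forward invariant, and contains a cycle by the Poincaré–Bendixson theorem. All cycles surround the disc and are stable, so there is only one.

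For general $\alpha$, take

$$L=\tfrac12w^2+\tfrac35f_1w+\nu\big(g_1-\tfrac\kappa4\big)+\tfrac3{50}\big(f_1^2-\tfrac49\big).$$

Direct calculation gives $L'+\frac45fL=\frac\nu5M_\alpha$, where

$$M_\alpha=(2-\kappa)z^4-2\kappa z^2+\kappa+\alpha(3z^3-z)+\lambda(z^2-1)^3(z^2-4),\qquad\lambda=\frac2{75\nu}.$$

At the endpoint, $M_{1-\kappa}=(z+1)^2Q$, with

$$Q=(z-1)^2+(1-\kappa)(z^2+z-1)+\lambda(z-1)^2(z^2-1)(z^2-4).$$

The first two terms form a positive quadratic, since its discriminant is $(5\kappa-1)(\kappa-1)<0$. The last term is negative only for $1<|z|<2$. There it is at least $-\frac45(z-1)^2$, because $9\lambda/4<4/5$. On that range,

$$Q\ge\tfrac15(z-1)^2+(1-\kappa)(z^2+z-1).$$

For $z>1$ both terms are positive. For $z<-1$ their sum exceeds $\frac45-(1-\kappa)>0$. Hence $Q>0$ everywhere.

The function $M_\alpha$ is affine in $\alpha$, and $M_{-\alpha}(z)=M_\alpha(-z)$. Thus $M_\alpha>0$ for $|\alpha|\le1-\kappa$, except at $(\alpha,z)=\pm(1-\kappa,-1)$.

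Every equilibrium has $L<0$. For $|z|<1$ this follows from $4fL=\nu M_\alpha$. At the two exceptional points, $L=\nu(\kappa-3)/4$.

The branch of cycles starting at $\alpha=0$ therefore stays in a bounded part of $\{L>0\}$. Any limit of these cycles with $|\alpha|\le1-\kappa$ is a compact invariant set in $\{L\ge0\}$, and has no equilibria. It contains a cycle, which is exponentially stable. That cycle persists and attracts a fixed neighbourhood for nearby $\alpha$, so it extends the branch. ∎

### B. The turning point

The symmetry $(z,w,\alpha)\mapsto(-z,-w,-\alpha)$ and uniqueness at $\alpha=0$ make the frequency an even analytic function of $\alpha$. It remains to exclude a constant.

**Lemma 4.** *The frequency is not constant along this branch.*

*Proof.* On any cycle of (20), multiply the first equation by $\dot v$ and average. This gives $\epsilon\langle\dot v^2\rangle=\langle\dot y^2\rangle$. Since $\dot v=\ddot y+c\dot y$,

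$$\langle\ddot y^2\rangle=\omega_H^2\langle\dot y^2\rangle,\qquad\omega_H^2=1/\epsilon-c^2.$$

Equation (21) has no sinusoidal solution, so Wirtinger's inequality gives $\omega<\omega_H$.

Multiplying instead by $v-\langle v\rangle$ gives

$$\tfrac14\operatorname{Var}v=\langle(v-\langle v\rangle)v^3\rangle+c\operatorname{Var}y\ge\tfrac14(\operatorname{Var}v)^2.$$

Also $\operatorname{Var}v=\langle\dot y^2\rangle+c^2\operatorname{Var}y$. Hence $\epsilon\langle\dot v^2\rangle\le\operatorname{Var}v\le1$.

Suppose that the branch has constant period $T$. Let $\mathcal C\subset\mathbb R^2$ be the set of all $(\alpha,z_0)$ such that $z_0$ is the minimum of $z$ on a cycle of minimal period $T$.

The set $\mathcal C$ is bounded. Indeed, every cycle meets $|z|\le1$ by Bendixson's criterion. The estimate on $\dot v$ then bounds $v$, and averaging (21) bounds $\alpha$.

It is also closed. In the plane, a cycle that is a limit of these cycles has the same minimal period. If the cycles shrank to an equilibrium, their normalized velocities would converge to a nonzero periodic solution of the linearized equation with zero mean. The eigenvalues would be purely imaginary, hence $\pm i\omega_H$. This would force $T=2\pi/\omega_H$, contrary to $\omega<\omega_H$.

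Locally, $\mathcal C$ is defined by analytic equations for the return map and the return time. It is therefore a compact real-analytic subset of the plane. Such a set is a finite graph with an even number of half-branches at each vertex [16].

By Lemma 3, $\mathcal C$ meets $\alpha=0$ at exactly one point, and crosses it transversally. Its part in $\alpha\ge0$ then has exactly one vertex of odd degree, which is impossible. ∎

*Proof of Theorem 6(a).* Take a spiking interval slightly larger than $|\alpha|\le1-\kappa$, and let the other neurons rest. Lemmas 3 and 4 give (H) on bounded sets and show that $a_*$ is a turning point. The synaptic variable adds only a stable direction.

It remains to control the Gaussian tails. For large $|a|$, the equilibrium voltage $x_0$ is large in modulus. Within distance one of $x_0$, the cubic has slope at most $-x_0^2$, and the input enters with coefficient $O(|x_0|)$. For two solutions with small inputs $h$ and $\tilde h$, the quantity $D=\epsilon(x-\tilde x)^2+(y-\tilde y)^2$ therefore obeys

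$$\dot D\le-D+C|h-\tilde h|^2,$$

uniformly in $a$. This gives invariant neighbourhoods, a Lipschitz $\bar X$, and an $O(\delta)$ contribution in Section IV.

For the synapse (4), $r$ and $\dot r$ are uniformly bounded, and the fixed marginal $\rho$ makes the laws tight. Thus Section V also applies, with the period maps converging uniformly on compact sets. ∎

### C. Generic chemical synapses

*Proof of Theorem 6(b).* At $a_*$ we have $Z=\epsilon^{-1}(E-x)\,\partial_x\theta$. By the adjoint variational equation, $\partial_x\theta$ is not identically zero on the cycle.

Suppose that $Z$ were a trigonometric polynomial for two values of $E$. Then $v$ would be a rational function of $e^{i\omega_*t}$. It can have no pole at a finite complex time, since the term $v^2\dot v$ in (21) would be more singular than all the others. So $v$ would be a trigonometric polynomial. But then the highest harmonic of $(d/dt+c)v^3$ could not cancel in (21).

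Hence, apart from at most one value of $E$, infinitely many $Z_n$ are nonzero. As in (19), choose a sequence $n\to\infty$ along which $Z_n\ne0$ and $\sum_{j\ge2}|Z_{jn}|=o(|Z_n|)$.

The waveform has coefficients $V_n=c_n(\Phi)/(\beta+in\omega_*)$, where $c_n(\Phi)$ is the $n$-th Fourier coefficient of $\Phi(x(\theta))$. Let $\theta_+(x)$ and $\theta_-(x)$ be the phases at which the voltage passes $x$ upwards and downwards. The two speeds cannot agree on an interval, since $w\,dw/dz=-fw-\nu g$ would then force $f=0$ there.

Take a nonzero smooth bump $\chi\ge0$ supported where the speeds differ, and put

$$\Phi_n(x)=\chi(x)\cos(n\theta_+(x)+\psi).$$

Integration by parts in the nonstationary terms gives $c_n(\Phi_n)=Ce^{i\psi}+o(1)$ with $C>0$, uniformly in $\psi$.

For any $\Phi$ and any integer $N\ge0$, the functions $\Phi+n^{-N-1}\Phi_n$ tend to $\Phi$ in $C^N$. Their $n$-th coefficient is $n^{-N-1}(Ce^{i\psi}+o(1))$. Their coefficients of index $jn$ are $O(n^{-N-1})$, uniformly in $j\ge2$. By choosing $\psi$, we see that for each $m$ the following open condition on $\Phi$ is dense:

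$$\text{for some }n>m,\qquad \frac\pi6<\mp\arg\Lambda_n<\frac\pi3\quad\text{and}\quad\sum_{j\ge2}|\Lambda_{jn}|<\frac{|\Lambda_n|}m.$$

The intersection over $m$ is a dense $G_\delta$ set that does not depend on $\rho$. Since $\Lambda_n\to0$, each of its elements satisfies the conditions on $\Lambda_n$ in Theorem 4 for arbitrarily large $n$. If (T) holds, we are done.

Otherwise, remove small neighbourhoods of the other critical points from the spiking interval. Condition (T) then holds with $k=k_*$. On each removed neighbourhood, choose a branch of equilibria given by a simple zero of $g$, and include it in $\bar X$. The only possible eigenvalues on the imaginary axis are $\pm i\omega_H$. Take $n$ so large that $n\omega_*>\omega_H$.

By the implicit function theorem, these neurons have a unique small periodic response to the input (14). It has size $O(\delta)$ and depends continuously on the input and its frequency. Place them on this response. Their contribution to $\widetilde X$ is $o(\ell)$, so the construction of Section V B is unchanged. ∎

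## VII. Conclusions

For neurons near stable attractors, the shape of the frequency curve controls both the response to weak signals and the effect of weak coupling. Without critical points, the response is at most linear up to logarithms, and any self-sustained oscillation is smaller than every power of $K$.

At a quadratic turning point, a resonant signal of size $A$ locks a fraction of order $\rho_*\sqrt A$ of the population. That fraction returns a signal of order $K\rho_*\sqrt A$, which exceeds $A$ whenever $A$ is small enough. Under (T) and (5), this feedback closes into an exact rhythm with amplitude of order $K\rho_*^2$. Broadening a Gaussian distribution eventually weakens the rhythm, but does not create a positive threshold.

Several questions remain open. We have not proved that the rhythms are stable. The genericity arguments may select a high harmonic, and hence a very small amplitude. For the neuron (3), we have not determined $k_*$, excluded further critical points, or checked (5) for electrical coupling. Our results concern small $K$ and do not cover the coupling strengths simulated in [7].
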